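\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\PK}{\mathcal{P}_{\mathcal{K}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Sketched Gradient Algorithms\\ down to the Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang, Golbabaee and Davies proved that projected gradient descent on a Gaussian sketch of a constrained Least-squares problem converges linearly once the sketch size $m$ exceeds the squared Gaussian width $\W^2$. Their bound needs $O(\kappa(1+d/m)/\gamma^2)$ iterations to halve the error, where $d$ is the ambient dimension, $\kappa$ is the cone-restricted condition number and $\gamma\approx1-\W/\sqrt m$ is the gap to the phase transition. We show that $\sqrt\kappa/\gamma$ iterations of a different sketched gradient method suffice, up to logarithmic factors. This holds in finite dimension, for every closed convex constraint, every data matrix with finite $\kappa$ and every positive gap. A lower bound for linear-span methods matches it up to the logarithms. A simpler version of the method needs $O(\sqrt\kappa/\gamma^2)$ iterations, with no dependence on $d$, and works for any sketch that preserves norms on the transformed tangent cone. The bound on the noise amplification also falls, from order $\kappa/\gamma^2$ to order $\sqrt\kappa/\gamma$.
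\end{abstract}

\section{Introduction}

Randomized sketching replaces a large regression problem by one with far fewer rows. When the solution is sparse, of low rank or otherwise structured, the number of rows can be as small as its intrinsic dimension \cite{PW}. Sketched gradient algorithms \cite{TGD,GPIS} solve the reduced problem with matrix-vector products and projections onto the constraint set.

A small sketch makes each iteration cheap, but it harms the conditioning in two ways. The smallest singular value on the tangent cone tends to zero at the phase transition, and the operator norm can grow with the ambient dimension. The analysis of \cite{TGD} either pays for both effects or asks for a much larger sketch. This paper determines, up to logarithmic factors, how much of that cost is necessary.

\section{Background}

We observe
\[
y=Ax^\star+w,\qquad x^\star\in\K,\qquad A\in\R^{n\times d},
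\]
where $\K$ is closed and convex and $w$ is an arbitrary fixed vector. All norms are Euclidean. For a sketching matrix $S\in\R^{m\times n}$, write
\[
B=SA/b_m,\qquad \tilde y=Sy/b_m,\qquad \tilde w=Sw/b_m,
\]
where $b_m\in[\sqrt{m/2},\sqrt m]$ is the mean length of a standard Gaussian vector in $\R^m$. The \emph{Gradient Projection Classical Sketch} (GPCS) is projected gradient descent on $\min_{x\in\K}\|Bx-\tilde y\|^2$.

Let $\kappa=L/\mu_c$ be the restricted condition number of $A$, $\W$ the width of the transformed tangent cone and $\gamma\approx1-\W/\sqrt m$ the gap. Section 4 has the exact definitions. For a Gaussian sketch, Theorem 1 and Lemmas 1--3 of \cite{TGD} give the first two rows of the following table.

\begin{center}
\begin{tabular}{llll}
\hline
Method & Data matrix & Sketch size & Iterations per halving\\
\hline
GPCS, greedy step \cite{TGD} & any & $m\gtrsim\kappa^2\W^2$ & $\kappa$\\
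GPCS, conservative step \cite{TGD} & any & $\gamma>0$ & $\kappa(1+d/m)/\gamma^2$\\
Projected gradient \cite{ORS} & $A=I$ & $m\ge(4+c)\W^2$ & $O_c(1)$\\
Message passing, $d\to\infty$ \cite{BMN} & $A=I$ & $\gamma>0$ & $1/\gamma$\\
Restarted acceleration \cite{BT,RBA} & any & $\gamma>0$ & $\sqrt{\kappa(1+d/m)}/\gamma$\\
\hline
Theorem \ref{T1} & any & $\gamma>0$ & $\sqrt\kappa/\gamma^2$\\
Theorem \ref{T2} & any & $\gamma>0$ & $\sqrt\kappa/\gamma$, up to logarithms\\
\hline
\end{tabular}
\end{center}

The fifth row is the general bound on Renegar's condition number, the ratio of $\|B\|$ to the smallest cone-restricted singular value, which governs restarted methods. The fourth row is asymptotic, and Berthier, Montanari and Nguyen ask for a non-asymptotic version of it \cite[Section 7.2]{BMN}. Agarwal, Negahban and Wainwright \cite{ANW} obtain unaccelerated dimension-free rates for decomposable norms, at sample sizes well above the transition. Below $m\approx\W^2$ the kernel of $B$ meets the tangent cone with high probability \cite{ALMT}, so the condition $\gamma>0$ is essentially necessary.

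\subsection{Main contributions}

\begin{itemize}
\item We prove a deterministic linear convergence theorem in which $\|B\|$ does not appear (Theorem \ref{T1}). It assumes only that $\|Bz\|$ is comparable to $\|Az\|$ on the tangent cone, with any finite distortion.
\item For Gaussian sketches we reach the cost $\sqrt\kappa/\gamma$ per halving, with one logarithmic factor in the number of matrix-vector products (Theorem \ref{T2}). The main new ingredient is that the dual of a slightly perturbed problem is smooth outside a subspace of logarithmic dimension, with a constant close to $L$ rather than $\|B\|^2$.
\item We show that linear-span methods need order $\sqrt\kappa/\gamma$ products per halving in the worst case (Theorem \ref{T3}).
\end{itemize}

These improvements require a change of algorithm. We do not claim them for GPCS itself.

\section{Dual accelerated classical sketch}

A GPCS update has the form $\PK(x+B^Tp)$, where $p$ is a multiple of the current residual. We keep this form and choose $p$ by approximately minimizing a dual function. For a centre $c\in\R^d$ and $\lambda>0$, let
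\begin{equation}\label{dual}
\psi_z(p)=\ip{p}{Bz-\tilde y}-\tfrac12\|z-c\|^2+\tfrac\lambda2\|p\|^2+\mathrm{const},
\qquad \Psi(p)=\max_{z\in\K}\psi_z(p).
\end{equation}
The constant has no effect on the algorithm. The function $\Psi$ is $\lambda$-strongly convex. The maximum is attained at $z(p)=\PK(c+B^Tp)$, and $\nabla\Psi(p)=Bz(p)-\tilde y+\lambda p$. One dual gradient therefore costs as much as one GPCS iteration.

\begin{algorithm}[H]
\caption{Dual Accelerated Classical Sketch (DACS)}
Given $B$, $\tilde y$, $x_0$, parameters $\lambda,M$ and perturbations $\xi_0,\xi_1,\dots$\;
Set $p^0=0$ and $T=\lceil10\sqrt{M/\lambda}\,\rceil$\;
\For{stage $j=0,1,\dots$}{
 Let $\Psi$ have centre $c=x_j+\xi_j$, and set $p_0=v_0=p^j$\;
 \For{$t=0,\dots,T-1$}{
  $q_t=(tp_t+2v_t)/(t+2)$\;
  $(p_{t+1},g_t)=\textsc{Step}(q_t)$\;
  $v_{t+1}=v_t-\frac{t+1}{2M}g_t$\;
 }
 $p^{j+1}=p_T$ and $x_{j+1}=\PK(x_j+\xi_j+B^Tp^{j+1})$\;
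}
\end{algorithm}

We use two versions of $\textsc{Step}(q)$.

\paragraph{Averaging step, with parameters $\eta,N$.} Starting from $u_0=q$, iterate $u_{i+1}=u_i-\eta\nabla\Psi(u_i)$. Return the averages of $u_i$ and of $\nabla\Psi(u_i)$ over $0\le i<N$.

\paragraph{Subspace step, with tolerance $\tau_j$.} Let $U=\operatorname{span}(p^1,\dots,p^j,q)$. With the ellipsoid method on $U$, find $u\in U$ and $z\in\K$ such that
\begin{equation}\label{cert}
\Psi(u)\le\Psi(0),\qquad \Psi(u)\le\min_U\psi_z+\tau_j .
\end{equation}
Put $g=Bz-\tilde y+\lambda q$ and return $(u-\mathcal P_{U^\perp}g/M,\ g)$. Appendix \ref{secT2} explains how to obtain \eqref{cert}.

\medskip
Several parts of this design are borrowed. Solving a sequence of proximal problems through their duals is the continuation scheme of \cite{BCG}, and accelerated dual gradient steps form the accelerated linearized Bregman method \cite{HMG}. Acceleration with inexact steps follows \cite{MS}. The standard analysis of such dual methods uses the smoothness constant $\|B\|^2$, which the two steps above are designed to avoid.

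\section{Convergence analysis}

The first definition follows \cite{TGD}. The second replaces the contraction and amplification factors used there.

\begin{definition}
Let $\C\ne\{0\}$ be the closed convex cone generated by $\K-x^\star$. Let $L\ge\mu_c>0$ satisfy $\|Az\|^2\le L\|z\|^2$ on $\R^d$ and $\|Az\|^2\ge\mu_c\|z\|^2$ on $\C$. Put $\kappa=L/\mu_c$.
\end{definition}

\begin{definition}
The sketch has embedding factors $0<\gamma\le\Gamma$ if
\begin{equation}\label{emb}
\gamma\|Az\|\le\|Bz\|\le\Gamma\|Az\|\qquad\text{for all }z\in\C .
\end{equation}
The noise factor $\nu\le\|\tilde w\|$ is the least nonnegative number with $\ip{Bz}{\tilde w}\le\nu\|Bz\|$ on $\C$.
\end{definition}

Throughout the paper we set
\[
\chi=\Gamma/\gamma,\qquad\sigma=\gamma\sqrt{\mu_c},\qquad\lambda=\sigma^2/256 .
\]
Numerical constants have not been optimized.

\begin{theorem}\label{T1}
Let $S$ be any matrix satisfying \eqref{emb}. Run DACS with $\xi_j=0$, $M=81\gamma^2L$ and averaging steps with $\eta=1/(4\chi^2M)$ and $N=\lceil8\chi^2\rceil$. Then for every $x_0$ and every $j\ge0$,
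\[
\|x_j-x^\star\|\le\max\left\{2^{-j}\Big(\|x_0-x^\star\|+\frac{16\|\tilde w\|}{\sigma}\Big),\ \frac{128\,\nu}{\sigma}\right\}.
\]
Each stage uses $NT+1=O(\chi^2\sqrt\kappa)$ projections and at most as many products with each of $B$ and $B^T$.
\end{theorem}

All proofs are in the appendix. Condition \eqref{emb} does not ask the sketch to preserve distances between points of the cone. This matters because $\C-\C$ is often the whole of $\R^d$.

\subsection{Explicit results for Gaussian sketches}

Now let $S$ have independent $\mathcal N(0,1)$ entries, with $A,\K,x^\star,w,x_0$ fixed in advance.

\begin{definition}
The width is $\W=\E\sup\{\ip{v}{\omega}:v\in A\C,\ \|v\|=1\}$, where $\omega\sim\mathcal N(0,I_n)$. For $\theta>0$ with $\W+\theta<b_m$, put $\delta=(\W+\theta)/b_m$. The gap is $\gamma=1-\delta$.
\end{definition}

The next lemma collects standard consequences of Gordon's theorem \cite{Gordon}; compare \cite{PW,GPIS}.

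\begin{lemma}[Embedding and noise]\label{L1}
With probability at least $1-4e^{-\theta^2/2}$, condition \eqref{emb} holds with $\gamma=1-\delta$ and $\Gamma=2$, and
\[
\|\tilde w\|\le2\|w\|,\qquad \nu\le5\big(\|\mathcal P_{A\C}w\|+\delta\|w\|\big).
\]
\end{lemma}

Theorem \ref{T1} thus gives $O(\sqrt\kappa/\gamma^2)$ iterations per halving at every sketch size above the transition. To compare noise terms, scale $A$ so that $L=1$. With the conservative step, the limiting error bound of \cite{TGD} has order $\kappa\|w\|/\gamma^2$. Ours has order $\sqrt\kappa\,(\|\mathcal P_{A\C}w\|+\delta\|w\|)/\gamma$.

Our main result removes the second power of $1/\gamma$. It uses a logarithmic number of additional Gaussian rows $s_j^TA$.

\begin{theorem}\label{T2}
There is an absolute constant $C_0$ with the following property. Let the integer $k\ge1$ and the number $R>0$ satisfy $R\ge2\|x_0-x^\star\|$ and $2^{-k}R\ge256\|w\|/\sigma$. Put
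\[
I=\lceil\log_2(2d+2)\rceil,\qquad J=\min\{k,2I\},\qquad\Lambda=J+\log(\kappa/\gamma).
\]
Draw independent $s_0,\dots,s_{J-1}\sim\mathcal N(0,I_n)$ and use DACS with subspace steps and
\[
M=C_0L\Lambda^2,\qquad\rho_j=2^{-j}R,\qquad\xi_j=\frac{\rho_jA^Ts_j}{b_m\sqrt L},\qquad\tau_j=\frac{\lambda\rho_j^2}{24M}.
\]
If $k\le2I$, run $k$ stages. Otherwise use the random restarts of Appendix \ref{secT2}, which keep the same $S$ and $s_j$. With probability at least $1-(2J+4)e^{-\theta^2/2}-3ke^{-m\Lambda^2}$, the output satisfies $\|x-x^\star\|\le2^{-k}R$ and the method uses
\[
O\Big(\Lambda\,\frac{\sqrt\kappa}{\gamma}\,k\Big)\text{ products with }B,B^T
\qquad\text{and}\qquad
O\Big(\Lambda^4\,\frac{\sqrt\kappa}{\gamma}\,k\Big)\text{ projections onto }\K .
\]
\end{theorem}

For relative accuracy $\varepsilon=2^{-k}$ we have $\Lambda=O\big(\log(2\kappa/\gamma)+\log\min\{d,1/\varepsilon\}\big)$. So the convergence is linear, and at a given accuracy the cost is bounded uniformly in $n$, $d$ and $m$. The remaining work in a subspace step is $\mathrm{poly}(\Lambda)$ vector operations and one convex quadratic program of size $\mathrm{poly}(\Lambda)$. We assume exact arithmetic.

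\section{Optimality of the trade-off between sketch size and computation}

Let $H=B^TB$. Suppose that $\K=\R^d$ and that a method forms linear combinations of $\tilde y$, of auxiliary vectors $\xi_1,\dots,\xi_l$ and of their images under $B$ and $B^T$. After $N$ products with $B^T$ its output lies in
\[
\mathcal V_N=\operatorname{span}\{H^iB^T\tilde y:0\le i<N\}+\operatorname{span}\{H^i\xi_j:0\le i\le N,\ j\le l\}.
\]
This class contains GPCS, FISTA, conjugate gradients and both versions of DACS, started at zero.

\begin{theorem}\label{T3}
Fix $\kappa>1$, $\delta\in(0,1)$ and integers $N,l\ge0$. Define $h\in(0,1)$ by
\[
1-h^2=\frac{4\sqrt\kappa\,(1-\delta^2)}{(\sqrt\kappa+1)^2}.
\]
There are random noiseless instances with $\K=\R^d$, $\|x^\star\|=1$, $d\to\infty$, $L/\mu_c\to\kappa$ and $\W/b_m\to\delta$, independent of the Gaussian sketch, for which the following holds. If $(A,S,\xi_1,\dots,\xi_l)$ is independent of $x^\star$, then with probability tending to one
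\[
\operatorname{dist}(x^\star,\mathcal V_N)\ge\tfrac15(1-h^2)^2h^N .
\]
\end{theorem}

With $\gamma=1-\delta$ we have $\gamma/\sqrt\kappa\le1-h^2\le8\gamma/\sqrt\kappa$. If $\delta\ge1/2$ or $\kappa\ge9$, then $h\ge1/2$ and $\log(1/h)\le16\gamma/\sqrt\kappa$. Accuracy $\varepsilon\le(\gamma^2/(5\kappa))^2$ then requires
\[
N\ge\frac{\sqrt\kappa}{32\gamma}\log\frac1\varepsilon .
\]
The product count in Theorem \ref{T2} is within a factor $O(\Lambda)$ of this bound. For fixed $\gamma$, Theorem \ref{T1} is within a constant factor.

A product costs $O(md)$ operations. Up to logarithms, the worst-case cost of the products per halving is therefore $d\sqrt\kappa\;m/(1-\W/\sqrt m)$. This expression blows up at the transition, grows linearly for large $m$, and is smallest at a constant multiple of $\W^2$ whatever the value of $\kappa$. This is the shape observed in the experiments of \cite{TGD}.

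\section{Conclusion}

At every Gaussian sketch size above the phase transition, the error in constrained Least-squares can be halved with about $\sqrt\kappa/\gamma$ sketched gradient evaluations. In the worst case a convex constraint thus costs only logarithmic factors more than an unconstrained problem of dimension $\W^2$. We do not know whether these factors can be removed, and our lower bound is restricted to linear-span methods. Both versions of DACS take bounds on $L$, $\mu_c$ and the embedding factors as input. We have not tested them numerically.

\appendix
\section{Appendix}

DACS commutes with translations. Except in the proof of Theorem \ref{T3}, we therefore assume $x^\star=0$, so that $0\in\K\subset\C$ and $\tilde y=\tilde w$. Define a convex function and a seminorm by
\[
F(\zeta)=\max_{z\in\K}\big\{\ip{\zeta}{z}-\tfrac12\|z\|^2\big\},\qquad
|\zeta|_\C=\sup_{z\in\C,\ \|z\|\le1}|\ip{\zeta}{z}|\le\|\zeta\|.
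\]
We have $\nabla F=\PK$, and $\ip{\zeta}{\PK\zeta}\ge\|\PK\zeta\|^2$ because $0\in\K$. Hence
\begin{equation}\label{F}
\|\PK\zeta\|\le\sqrt{2F(\zeta)}\le|\zeta|_\C,\qquad
\big|\sqrt{2F(\zeta)}-\sqrt{2F(\zeta')}\big|\le|\zeta-\zeta'|_\C .
\end{equation}
The last bound follows by integrating $|\ip{\nabla F}{\zeta-\zeta'}|\le\sqrt{2F}\,|\zeta-\zeta'|_\C$ along the segment. We fix the constant in \eqref{dual} so that
\begin{equation}\label{Psi}
\Psi(p)=F(c+B^Tp)+\frac{\|\lambda p-\tilde w\|^2}{2\lambda}.
\end{equation}
Progress is measured by $E_j=\big(\|x_j\|^2+\|\lambda p^j-\tilde w\|^2/\lambda\big)^{1/2}$. By \eqref{F} and \eqref{Psi}, $E_{j+1}^2\le2\Psi(p_T)$.

\subsection{One stage of the algorithm}

Call a step $q\mapsto(p,g)$ \emph{$\rho$-admissible} if for all $u'\in\R^m$
\begin{equation}\label{adm}
\Psi(p)\le\Psi(u')+\ip{g}{q-u'}-\frac{\|g\|^2}{2M}+\frac{4\lambda}{M}\Big(\Psi(p)+\frac{\rho^2}{32}\Big).
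\end{equation}

\begin{lemma}\label{Lstage}
Assume \eqref{emb}, $M\ge81\sigma^2$ and $\rho\ge\max\{E_j,\ |\xi_j|_\C,\ 128\nu/\sigma\}$. If all steps of stage $j$ are $\rho$-admissible, then $E_{j+1}\le\rho/2$.
\end{lemma}

\begin{proof}
Let $p^\star$ minimize $\Psi$, with value $\Psi^\star$, and let $z=z(p^\star)$. Then $\lambda p^\star=\tilde w-Bz$. Since $|c|_\C\le2\rho$, $\|z\|\le\|Bz\|/\sigma$ and $\sqrt\lambda=\sigma/16$,
\begin{align*}
\Psi^\star&=\ip cz-\tfrac12\|z\|^2+\frac{\ip{\tilde w}{Bz}}{\lambda}-\frac{\|Bz\|^2}{2\lambda}\\
&\le\Big(\frac{2\rho}\sigma+\frac\nu\lambda\Big)\|Bz\|-\frac{\|Bz\|^2}{2\lambda}
\le\frac12\Big(\frac{2\rho\sqrt\lambda}\sigma+\frac{\nu}{\sqrt\lambda}\Big)^2\le\frac{\rho^2}{32}.
\end{align*}
By \eqref{Psi}, $\|\lambda p^\star-\tilde w\|\le\sqrt\lambda\,\rho/4$, and so $\sqrt\lambda\,\|v_0-p^\star\|\le5\rho/4$.

Put $a_t=(t+1)/(2M)$ and $\Omega_t=t(t+1)/(4M)$. Then $\Omega_{t+1}=\Omega_t+a_t\ge Ma_t^2$ and $\Omega_{t+1}q_t=\Omega_tp_t+a_tv_t$. Let
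\[
V_t=\Omega_t\big(\Psi(p_t)-\Psi^\star\big)+\tfrac12\|v_t-p^\star\|^2,
\]
so that $V_0\le\rho^2/\lambda$. Add $\Omega_t$ times \eqref{adm} at $u'=p_t$ to $a_t$ times \eqref{adm} at $u'=p^\star$. The inner products sum to
\[
a_t\ip{g_t}{v_t-p^\star}=\tfrac12\|v_t-p^\star\|^2-\tfrac12\|v_{t+1}-p^\star\|^2+\tfrac12a_t^2\|g_t\|^2 .
\]
The terms in $\|g_t\|^2$ have a nonpositive total, and therefore
\[
V_{t+1}\le V_t+\frac{4\lambda}{M}\Big(V_{t+1}+\frac{\Omega_T\rho^2}{16}\Big).
\]
As $\sqrt{M/\lambda}\ge144$, we have $4\lambda T/M\le44/144<1/3$. Summing gives $\max_{t\le T}V_t\le\frac32V_0+\Omega_T\rho^2/32$. Finally $\Omega_T\ge25/\lambda$, so
\[
\Psi(p_T)\le\Big(\frac1{32}+\frac3{50}+\frac1{32}\Big)\rho^2\le\frac{\rho^2}8 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

We show that the averaging step is admissible for every $\rho$. Write $z_i=z(u_i)$ and $g_i=\nabla\Psi(u_i)$, and let a bar denote the average over $0\le i<N$. The output is $p=\bar u$ and $g=\bar g=B\bar z+\lambda p-\tilde w$. Let $D_z$ and $D_u$ be the averages of $\|z_i-\bar z\|^2$ and $\|u_i-p\|^2$.

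For any $u'$, convexity gives $\Psi(u_i)=\psi_{z_i}(u_i)\le\psi_{z_i}(u')+\ip{g_i}{u_i-u'}$. We average this inequality and use
\begin{gather*}
\overline{\Psi(u_i)}\ge\Psi(p)+\tfrac\lambda2D_u,\qquad
\overline{\psi_{z_i}(u')}=\psi_{\bar z}(u')-\tfrac12D_z\le\Psi(u')-\tfrac12D_z,\\
\overline{\ip{g_i}{u_i-u'}}=\ip g{q-u'}-\tfrac{\eta N}2\|g\|^2+\tfrac\eta2\overline{\|g_i\|^2}.
\end{gather*}
The last identity comes from $u_i=q-\eta\sum_{l<i}g_l$. Since $\eta N/2\ge1/M$, we obtain
\begin{equation}\label{avg}
\Psi(p)\le\Psi(u')+\ip g{q-u'}-\frac{\|g\|^2}M-\frac12D_z-\frac\lambda2D_u+\frac\eta2\overline{\|g_i\|^2}.
\end{equation}

Both $z_i$ and $\bar z$ lie in $\C$. We compare them through $A$, which avoids applying $B$ to their difference:
\[
\|Bz_i\|\le\Gamma\|A\bar z\|+\Gamma\sqrt L\,\|z_i-\bar z\|\le\chi\|B\bar z\|+\Gamma\sqrt L\,\|z_i-\bar z\|.
\]
As $\|B\bar z\|\le\|g\|+\|\lambda p-\tilde w\|$ and $\chi\ge1$, it follows that
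\[
\|g_i\|\le\chi\|g\|+2\chi\|\lambda p-\tilde w\|+\Gamma\sqrt L\,\|z_i-\bar z\|+\lambda\|u_i-p\|.
\]
Squaring and averaging, with $\eta=1/(4\chi^2M)$,
\[
\frac\eta2\overline{\|g_i\|^2}\le\frac{\|g\|^2}{2M}+\frac2M\|\lambda p-\tilde w\|^2+\frac{\gamma^2L}{2M}D_z+\frac{\lambda^2}{2M}D_u .
\]
The last two terms are absorbed in \eqref{avg}, because $\gamma^2L\le M$ and $\lambda\le M$. The second term is at most $4\lambda\Psi(p)/M$ by \eqref{Psi}. This proves \eqref{adm}.

Lemma \ref{Lstage} and induction now give $E_j\le\max\{2^{-j}E_0,128\nu/\sigma\}$. Since $\|x_j\|\le E_j$, $E_0\le\|x_0\|+16\|\tilde w\|/\sigma$ and $T=\lceil1440\sqrt\kappa\,\rceil$, the theorem follows.\qed

\subsection{Proof of Lemma \ref{L1}}

Gordon's theorem with Gaussian concentration states that $\big|\|Sv\|-b_m\big|\le\W+\theta$ for all unit $v\in A\C$, with probability at least $1-2e^{-\theta^2/2}$. This gives \eqref{emb}.

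By homogeneity assume $\|w\|=1$. Then $S^TSw=\|Sw\|^2w+\|Sw\|\,\omega$, where $\omega$ is a standard Gaussian vector in $w^\perp$. By Jensen's inequality, the supremum of $\ip v\omega$ over unit $v\in A\C$ has mean at most $\W$. So with probability at least $1-2e^{-\theta^2/2}$, this supremum is at most $\W+\theta$ and $\|Sw\|\le b_m+\theta$. In that case $\|\tilde w\|\le1+\delta$ and, for $z\in\C$,
\[
\ip{Bz}{\tilde w}\le\|Az\|\big((1+\delta)^2\|\mathcal P_{A\C}w\|+(1+\delta)\delta\big).
\]
If $\delta<1/2$, use $\|Az\|\le2\|Bz\|$. If $\delta\ge1/2$, use $\nu\le\|\tilde w\|\le4\delta$.\qed

\subsection{Smoothness of the dual outside a small subspace}

Smoothing by a random perturbation is a familiar idea \cite{DBW}. Here a single draw must work at exponentially many points, so we need a tail bound. The change of variables in the next proof is in the spirit of the Steiner formula proofs of concentration for intrinsic volumes \cite{ALMT,MT}.

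\begin{lemma}\label{Lsecond}
Let $f:\R^n\to[0,\infty)$ be convex, with a $1$-Lipschitz gradient taking values in $A\C$. Let $\omega,\omega'$ be independent standard Gaussian vectors and let $t,\ell>0$. With probability at least $1-3e^{-\ell}$,
\[
X:=f(\omega+t\omega')+f(\omega-t\omega')-2f(\omega)\le200\,t^2\big(\ell+f(0)+\W^2\big).
\]
\end{lemma}

\begin{proof}
Let $Q(v)=\sup\{\ip av:a\in A\C,\ \|a\|\le1\}$. A nonnegative function with a $1$-Lipschitz gradient satisfies $\|\nabla f\|^2\le2f$. Integrating $\ip{\nabla f}{v}\le\sqrt{2f}\,Q(v)$ along the segment from $0$ to $v$ gives
\begin{equation}\label{grad}
\|\nabla f(v)\|\le\sqrt{2f(v)}\le\sqrt{2f(0)}+Q(v).
\end{equation}

We first bound the Laplacian $\Delta f$ at $Y=\beta\omega$, for any $\beta\ge1$. The map $v\mapsto v+\nabla f(v)$ is injective and Lipschitz. Changing variables in the integral of the density of $Y$ gives
\[
\E\left[\det\big(I_n+\nabla^2f(Y)\big)\exp\Big(-\frac{\ip Y{\nabla f(Y)}+\frac12\|\nabla f(Y)\|^2}{\beta^2}\Big)\right]\le1 .
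\]
The Hessian exists almost everywhere and has eigenvalues in $[0,1]$, so the determinant is at least $e^{\Delta f(Y)/2}$. By \eqref{grad}, the fraction is at most $\frac32(\sqrt{2f(0)}+Q(\omega))^2\le G$, where $G=6f(0)+3Q(\omega)^2$. Thus $\E e^{\Delta f(Y)/2-G}\le1$.

Gaussian concentration gives $\Pr(Q(\omega)>\W+a)\le e^{-a^2/2}$ for $a\ge0$. Hence $\E e^{(Q(\omega)-\W)_+^2/4}\le2$ and $\E e^{Q(\omega)^2/8}\le2e^{\W^2/4}$. The Cauchy--Schwarz and Jensen inequalities now yield
\begin{equation}\label{lap}
\E e^{\Delta f(Y)/96}\le\big(\E e^{(\Delta f(Y)/2-G)/24}\big)^{1/2}\big(\E e^{G/24}\big)^{1/2}\le\sqrt2\,e^{(f(0)+\W^2)/8}.
\end{equation}

Let $\bar X=\E[X\mid\omega]$. The heat equation gives
\[
\bar X=t^2\int_0^1\E\big[\Delta f(\omega+t\sqrt a\,\omega')\mid\omega\big]\,da .
\]
By Jensen's inequality, $\E e^{\bar X/(96t^2)}$ is at most the right side of \eqref{lap}. So $\bar X\le t^2(96\ell+12f(0)+12\W^2)$ except with probability $\sqrt2e^{-\ell}$.

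For fixed $\omega$, the function $X$ of $\omega'$ is nonnegative and has a $2t^2$-Lipschitz gradient. Therefore $\|\nabla X\|^2\le4t^2X$, and $\sqrt X$ is $t$-Lipschitz. Except with probability $e^{-\ell}$ we get $\sqrt X\le\sqrt{\bar X}+t\sqrt{2\ell}$, and then $X\le2\bar X+4t^2\ell$. The two estimates prove the lemma.
\end{proof}

We now use the parameters of Theorem \ref{T2}, with $C_0\ge81$. Rescaling $A$ and the signal, we may take $L=R=1$. Then $\lambda\le1$ and $\log(1/\lambda)=O(\Lambda)$.

Let $\mathcal G$ be the event that the conclusions of Lemma \ref{L1} hold and that $|\ip{s_j}v|\le b_m$ for all $j<J$ and all unit $v\in A\C$. Its probability is at least $1-(2J+4)e^{-\theta^2/2}$, and it does not depend on $x_0$ or $R$. On $\mathcal G$,
\begin{equation}\label{G}
|\xi_j|_\C\le\rho_j,\qquad|B^Tp|_\C\le2\|p\|\ \text{ for all }p,\qquad\|\tilde w\|\le\sqrt\lambda\,\rho_j/8 .
\end{equation}

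For $j<J$, let $\mathcal T_j$ be the set of tuples $(p^1,\dots,p^j,u,r)$ of vectors in $\R^m$ of norm at most $10/\lambda$ in which $r$ is orthogonal to all the other entries. Each tuple, whether or not the algorithm produces it, defines
\begin{gather*}
x_{i+1}=\PK(x_i+\xi_i+B^Tp^{i+1})\quad(0\le i<j),\qquad\zeta=x_j+B^Tu,\\
X=F(\zeta+\xi_j+B^Tr)+F(\zeta+\xi_j-B^Tr)-2F(\zeta+\xi_j).
\end{gather*}

\begin{lemma}\label{Lunif}
Let $C_0$ be large enough. For each fixed $x_0$ with $\|x_0\|\le1$, there is an event $\mathcal B(x_0)$ of probability at most $e^{-m\Lambda^2}$ with the following property. On $\mathcal G\setminus\mathcal B(x_0)$, for all $j<J$ and all tuples in $\mathcal T_j$,
\[
F(\zeta)\le5\rho_j^2\quad\Longrightarrow\quad X\le\tfrac M4\|r\|^2+\tau_j .
\]
\end{lemma}

\begin{proof}
\emph{A fixed tuple.} Suppose $r\ne0$. The vector $\zeta$ is a function of $S^Tp^1,\dots,S^Tp^j$, $S^Tu$ and $s_0,\dots,s_{j-1}$. By orthogonality, $\omega=s_j$ and $\omega'=S^Tr/\|r\|$ are standard Gaussian vectors, and $\omega,\omega',\zeta$ are independent. Condition on $\zeta$ and apply Lemma \ref{Lsecond} with
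\[
f(v)=\frac{b_m^2}{\rho_j^2}F\Big(\zeta+\frac{\rho_j}{b_m}A^Tv\Big),\qquad t=\frac{\|r\|}{\rho_j}.
\]
The gradient of $f$ is $1$-Lipschitz and is a positive multiple of a point of $A\K\subset A\C$. Since $\W\le b_m$, except with probability $3e^{-\ell}$ we have
\begin{equation}\label{fixed}
F(\zeta)\le6\rho_j^2\quad\Longrightarrow\quad X\le200\,\|r\|^2\,(\ell/b_m^2+7).
\end{equation}
This is trivial when $r=0$.

\emph{A net.} Put $Z=50J/\lambda$ and $\iota=(\tau_J/(MZ^3))^2$. Choose an $\iota$-net $\mathcal N_j\subset\mathcal T_j$, where the distance between tuples is the largest distance between corresponding entries. The volume bound allows $|\mathcal N_j|\le(1+20/(\lambda\iota))^{(j+2)m}$. Let
\[
\ell=m\Lambda^2+\log\Big(3\sum_{j<J}|\mathcal N_j|\Big),
\]
and let $\mathcal B(x_0)$ be the event that \eqref{fixed} fails at some net point. Its probability is at most $e^{-m\Lambda^2}$. Since $\log(1/\iota)=O(\Lambda+\log C_0)$, we have $\ell/b_m^2=O(\Lambda^2\log C_0)$. For a large absolute $C_0$, the bound in \eqref{fixed} is therefore at most $M\|r\|^2/8$.

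\emph{All tuples.} By \eqref{F} and \eqref{G}, $\|x_{i+1}\|\le\|x_i\|+21/\lambda$. So each argument of $F$ or $\PK$ under consideration has seminorm at most $Z$, and its projection has norm at most $Z$. If $z,z'$ are two such projections whose arguments differ by $B^T(p-p')$, with $\|p-p'\|\le\iota$, then firm nonexpansiveness gives
\[
\|z-z'\|^2\le\ip{p-p'}{Bz-Bz'}\le\iota\,(\|Bz\|+\|Bz'\|)\le4Z\iota .
\]
As $\PK$ is nonexpansive, moving a tuple to a nearest net point changes $x_j$ by at most $2J\sqrt{Z\iota}$. Each value of $F$ then changes by at most
\[
Z\big(2J\sqrt{Z\iota}+4\iota\big)\le Z^3\sqrt\iota=\tau_J/M .
\]
If $F(\zeta)\le5\rho_j^2$, the net point satisfies the premise of \eqref{fixed}. Hence
\[
X\le\tfrac M8(\|r\|+\iota)^2+4\tau_J/M\le\tfrac M4\|r\|^2+\tau_j .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{T2}}\label{secT2}

First consider a single run of at most $J$ stages, on the event $\mathcal G\setminus\mathcal B(x_0)$ and with $L=R=1$. We prove $E_j\le\rho_j$ by induction. We have $E_0\le1/2+1/8$. Assume the bound up to stage $j$, and write $\rho=\rho_j$ and $\tau=\tau_j$. Then $|c|_\C\le2\rho$, and $\|p^i\|\le2/\lambda$ for $i\le j$.

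\paragraph{Computing the subspace step.} Let $R_1=10\rho/\lambda$. By \eqref{F} and \eqref{G}, $\|\nabla\Psi(0)\|\le5\rho$, and $\|Bz(u)-\tilde w\|\le5R_1$ whenever $\|u\|\le R_1$. For such $u$, the function $\psi_{z(u)}$ is $6R_1$-Lipschitz on the ball of radius $R_1$.

We use the standard guarantee for the ellipsoid method, or bisection in dimension one \cite{NY}. For a $G$-Lipschitz convex function on an $l$-dimensional ball of radius $R_1$, the method makes $O(l^2\log(2+GR_1/\tau))$ value and subgradient queries in the ball, beginning at the centre, and its best query is $\tau$-optimal. Run it on $\Psi$ restricted to $U$, with $G=6R_1$. As $\dim U\le J$ and $R_1^2/\tau=2400M/\lambda^3$, it makes $O(\Lambda^3)$ queries $u_i$. Let $u$ be the best of them. Then $\Psi(u)\le\Psi(0)$.

We recover $z$ by an accuracy certificate, as in \cite{NOR}. The model $\Psi_0=\max_i\psi_{z(u_i)}$ has the same values as $\Psi$ at the queries and admits the same subgradients there. The run is thus also a valid run on $\Psi_0$, and $\Psi(u)$ is within $\tau$ of the minimum of $\Psi_0$ on the ball. Outside the ball,
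\[
\Psi_0(u')\ge\psi_{z(0)}(u')\ge\Psi_0(0)-5\rho\|u'\|+\tfrac\lambda2\|u'\|^2>\Psi_0(0).
\]
So $\Psi(u)\le\min_U\Psi_0+\tau$. The multipliers of the quadratic program $\min_U\Psi_0$ are convex weights $\alpha_i$ with $\min_U\Psi_0=\min_U\sum_i\alpha_i\psi_{z(u_i)}$. Since $\psi_z$ is concave in $z$, the point $z=\sum_i\alpha_iz(u_i)$ satisfies \eqref{cert}.

The vectors $B^Tp^i$ are stored from earlier stages. Once $B^Tq$ is computed, $B^T$ is known on $U$, and hence so is $\mathcal P_UB$. The queries then need projections but no products. One further product gives $Bz$.

\paragraph{The step is admissible.} Split $g=\nabla\psi_z(q)$ as $g_U+g_\perp$ along $U$ and $U^\perp$, and put $r=-g_\perp/M$. Since $q\in U$, we have $\|r\|\le\|Bz-\tilde w\|/M\le R_1$. So $(p^1,\dots,p^j,u,r)\in\mathcal T_j$. By \eqref{F}, \eqref{Psi} and \eqref{G},
\[
\sqrt{2F(x_j+B^Tu)}\le\rho+\sqrt{2\Psi(u)}\le\rho+\sqrt{2\Psi(0)}\le\tfrac{25}8\rho<\sqrt{10}\,\rho .
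\]
Lemma \ref{Lunif} applies. Adding the second difference $\lambda\|r\|^2$ of the quadratic term in \eqref{Psi} gives
\[
\Psi(u+r)+\Psi(u-r)-2\Psi(u)\le\tfrac M2\|r\|^2+\tau .
\]
The function $\psi_z$ is quadratic with Hessian $\lambda I_m$, and $r\perp u-q$. So \eqref{cert} implies
\[
\Psi(u-r)\ge\psi_z(u)-\ip gr\ge\Psi(u)-\tau-\ip gr,\qquad
\Psi(u)\le\psi_z(q)-\frac{\|g_U\|^2}{2\lambda}+\tau .
\]
Combining these three bounds,
\[
\Psi(u+r)\le\psi_z(q)-\frac{\|g_U\|^2}{2\lambda}-\frac{\|g_\perp\|^2}{2M}+3\tau\le\psi_z(q)-\frac{\|g\|^2}{2M}+\frac{\lambda\rho^2}{8M}.
\]
For every $u'$ we have $\psi_z(q)\le\psi_z(u')+\ip g{q-u'}\le\Psi(u')+\ip g{q-u'}$. As $\Psi\ge0$, this proves \eqref{adm}.

By \eqref{G}, $\rho\ge128\|\tilde w\|/\sigma\ge128\nu/\sigma$. Lemma \ref{Lstage} gives $E_{j+1}\le\rho_{j+1}$, which completes the induction. A stage has $T=O(\Lambda\sqrt\kappa/\gamma)$ steps, each with two products and $O(\Lambda^3)$ projections. This proves the theorem for $k\le2I$.

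\paragraph{Random restarts.} Let $k>2I$ and return to the original scale. Lemma \ref{Lunif} requires a starting point independent of the sketch. We limit the dependence by adding noise, an idea from adaptive data analysis \cite{Dwork}.

Given a point $x$ and a bound $\rho\ge\|x-x^\star\|$, draw a new starting point uniformly from the ball of radius $d\rho$ about $x$. Run DACS from it for $I+i$ stages, where $1\le i\le I$, with $2^I\rho\ge2(d+1)\rho$ in place of $R$. Begin with $x=x_0$ and $\rho=R$. Take $i=I$ in every run except possibly the last, so that the values of $i$ sum to $k$. There are $\lceil k/I\rceil$ runs and at most $3k$ stages. All the radii are deterministic and at least $2^{-k}R$.

On $\mathcal G$, a run with a valid bound $\rho$ achieves the error $2^{-i}\rho$ unless $\mathcal B$ occurs at its starting point. Condition on $S$, the $s_j$ and the past. If $\|x-x^\star\|\le\rho$, the density of the starting point is at most $(1+1/d)^d<3$ times the uniform density on the ball of radius $(d+1)\rho$ about $x^\star$. The latter law does not depend on $S$ or the $s_j$. By Fubini's theorem and Lemma \ref{Lunif}, the probability that the bound $\rho$ is valid and $\mathcal B$ occurs is at most $3e^{-m\Lambda^2}$. A union bound over the runs finishes the proof.\qed

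\subsection{Proof of Theorem \ref{T3}}

We bound polynomials against a limiting spectral law, as in \cite{LP,PS}. Put $y_1=\delta^2$ and $y_2=(\sqrt\kappa-1)^2/(\sqrt\kappa+1)^2$. Then $1-h^2=(1-y_1)(1-y_2)$, and in particular $y_1,y_2\le h^2$.

Let $d/m\to y_1$ and $d/m'\to y_2$. Let $Y$ be an $m'\times d$ standard Gaussian matrix and $A=(Y^TY/m')^{-1/2}$, padded with any number of zero rows. Let $x^\star$ be uniform on the unit sphere and independent of the rest. Here $\W=b_d$, so $\W/b_m\to\delta$. By the Bai--Yin theorem \cite[Chapter 5]{BS}, the extreme eigenvalues of $Y^TY/m'$ tend to $(1\pm\sqrt{y_2})^2$. So $L/\mu_c\to\kappa$, and $\|H\|$ is bounded in probability.

The matrix $H$ has the spectrum of a multivariate $F$-matrix, up to the factor $m/b_m^2\to1$. By Wachter's theorem \cite[Chapter 4]{BS}, its spectral law converges to the measure $\varpi$ with density
\[
\frac{(1-y_2)\sqrt{(t_+-t)(t-t_-)}}{2\pi t\,(y_1+y_2t)}\quad\text{on }[t_-,t_+],\qquad t_\pm=\Big(\frac{1\pm h}{1-y_2}\Big)^2 .
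\]

Let $\mathcal E$ be the second summand in $\mathcal V_N$. Since $B^T\tilde y=Hx^\star$,
\[
\operatorname{dist}(x^\star,\mathcal V_N)^2=\min\big\{\|\mathcal P_{\mathcal E^\perp}P(H)x^\star\|^2:\ \deg P\le N,\ P(0)=1\big\}.
\]
The space $\mathcal E$ has bounded dimension and $(H,\mathcal E)$ is independent of $x^\star$. Hence, for each $i$, $\|\mathcal P_{\mathcal E}H^ix^\star\|\to0$ and $\ip{x^\star}{H^ix^\star}\to\int t^i\,d\varpi$ in probability. The quadratic form in $P$ converges to the positive definite form $\int P^2d\varpi$, and so the constrained minima converge too.

Substitute $t=(1+h^2-2h\cos\phi)/(1-y_2)^2$ for $\phi\in[0,\pi]$. Then
\[
d\varpi=\frac{(1-y_2)h^2}{(1+h^2-2h\cos\phi)(h^2+y_2^2-2hy_2\cos\phi)}\cdot\frac2\pi\sin^2\phi\,d\phi\ \ge\ \frac{1-h^2}{16}\cdot\frac2\pi\sin^2\phi\,d\phi,
\]
because the two factors in the denominator are at most $4$ and $4h^2$.

The Chebyshev polynomials $U_i(\cos\phi)$ of the second kind are orthonormal for $\frac2\pi\sin^2\phi\,d\phi$. The point $t=0$ corresponds to the argument $(h+h^{-1})/2$, where
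\[
U_i=\sum_{a=0}^ih^{2a-i}\le\frac{h^{-i}}{1-h^2}.
\]
Write $P=\sum_{i\le N}c_iU_i$. The Cauchy--Schwarz inequality gives $1=P(0)^2\le h^{-2N}(1-h^2)^{-3}\sum_ic_i^2$. Therefore
\[
\int P^2d\varpi\ge\frac{1-h^2}{16}\sum_ic_i^2\ge\frac{(1-h^2)^4h^{2N}}{16}.
\]
Taking square roots and using $1/5<1/4$ completes the proof.\qed

\end{document}
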